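# Minimax Rates for Neural Controlled Differential Equations on Rough, Irregularly Sampled Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast a controlled differential equation can be learned from $n$ irregularly sampled time series, each carrying one noisy terminal label. The inputs are fractional Brownian motions with Hurst index $H\in(1/4,1)$, and the unknown vector field on $\mathbb R^p$ has smoothness $s\ge6$. Up to a factor $n^{o(1)}$ in the first term, the minimax excess risk is of order
$$n^{-\frac{2\alpha}{2\alpha+p}}+\mathbb E\sum_j\Delta_j^{4H},$$
where the $\Delta_j$ are the sampling gaps. The effective smoothness is $\alpha=s+1-\frac1{2H}$ for elliptic vector fields and $\alpha=\min\{s,\,s+1-\frac1{2H}\}$ for general ones. Thus inputs rougher than Brownian motion make the problem harder than classical nonparametric regression, while smoother inputs make the elliptic problem easier. A Neural Controlled Differential Equation trained by empirical risk minimization attains the rate. We also obtain the optimal approximation exponent of this model.

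## 1 Introduction

Many prediction tasks map a time series to a scalar outcome. Neural Controlled Differential Equations (NCDEs; Kidger et al., 2020) do so by letting the series drive a latent state through a learned vector field. Bleistein and Guilloux (2024) began their statistical analysis. For outcomes generated by an unknown controlled differential equation (CDE), they split the total risk into a generalization term, a discretization bias and an approximation bias. Their bound leaves the approximation bias as a distance between vector fields, and it has no matching lower bound.

**Rough time series.** Their theory requires Lipschitz paths, whereas their experiments use fractional Brownian motion (fBM) with $H=0.4$, $0.6$ and $0.7$. Such paths have infinite length. An error in the vector field is integrated along the whole path, so its effect depends on how much cancellation occurs. We show that this cancellation sets the rate of learning.

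**Our setup.** We keep their well-specified model, take fBM inputs, and let the true vector field range over a Hölder ball. Each individual may have its own sampling grid. The latent state is never observed. We seek sharp answers to the three questions they raise.

1. What is the best achievable excess risk, and which dimension governs it?
2. How wide must an NCDE be to approximate a general CDE?
3. How much is lost by sampling, and how many measurements make this loss negligible?

**Contribution.** Theorem 4.1 gives the minimax rate and shows that an NCDE attains it. To our knowledge it is the first minimax theorem for learning a CDE from terminal labels. The curse of dimensionality comes from the latent dimension, and for $H\le1/2$ it is fully present with two input channels and a fixed initial state. Theorem 5.1 shows that width $W$ gives approximation error $W^{-\alpha/p+o(1)}$. Proposition 5.2 determines the cost of an arbitrary grid up to constants.

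**Overview.** Section 2 discusses earlier work and Section 3 defines the problem. Section 4 states the minimax theorem, and Section 5 treats the two biases and outlines the proofs. Complete proofs are in the appendix.

## 2 Related works

**Generalization bounds.** Fermanian et al. (2021), Marion (2023) and Bleistein and Guilloux (2024) bound the generalization gap of recurrent and continuous-depth networks. Marzouk et al. (2024) obtain nonparametric rates for density estimation by neural ODEs. Schötz and Siebel (2024) and Henneuse (2025) study minimax estimation of an ODE from observations of its state. For regression on paths, Horvath et al. (2026) analyze truncated signatures, and Bayer and Kellermann (2026) analyze signature kernels. Our benchmark is the regression rate $n^{-2s/(2s+p)}$ of Stone (1982).

**Sampling.** Gusev et al. (2026) find the minimax sampling error of a fixed CDE with a planar driver of bounded speed. For $K$ equidistant observations of fBM, the error $K^{1/2-2H}$ is familiar in numerical analysis. Lower bounds are due to Clark and Cameron (1980) for $H=1/2$ and Neuenkirch and Shalaiko (2016) for $H>1/2$. Friz and Riedel (2014) give nearly matching upper rates in the rough regime. We need a version for arbitrary grids, which we prove directly. Imputation from a Gaussian posterior follows Li and Marlin (2016).

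**Stability in the vector field.** Pathwise estimates cost $1/H-1$ derivatives of the perturbation (Friz and Victoir, 2010), which leads only to the smoothness $s+1-1/H$. The exponent $1/(2H)$ appears for fractional currents in Flandoli et al. (2009), and in the uniqueness theorem of Matsuda and Mayorcas (2023) for elliptic equations with $H>1/3$. Proposition B.2 is a frequency-localized form of an estimate of the latter authors and follows their freezing argument. Without ellipticity, we combine the forward–backward martingale method of Lyons and Zheng (1988) with a Markovian representation of fBM in the spirit of Carmona and Coutin (1998).

| Article | Inputs | Object of study | Lower bound |
|---|---|---|---|
| Marion (2023) | Static | Generalization gap | None |
| Bleistein and Guilloux (2024) | Lipschitz paths | Total risk | None |
| Gusev et al. (2026) | Lipschitz paths | Sampling error, known CDE | In the number of measurements |
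| **This article** | fBM, $H>1/4$ | Total risk, unknown CDE | In $n$ and in the grid |

## 3 Learning with Rough Controlled Differential Equations

### 3.1 The model

Let $B$ be a $d$-dimensional fBM with $H\in(1/4,1)$, and put $x_t=(t,B_t)$. Let $\xi\in\mathbb R^{d_0}$, with $|\xi|\le1$, be static features independent of $B$. They play the role of the first value of the series and may be constant.

**Definition 3.1.** Let $\theta=(\Phi,G,U,v)$, where $G:\mathbb R^p\to\mathbb R^{p\times(d+1)}$ has columns $G_0,\dots,G_d$. We set $f_\theta(\xi,x)=\Phi^\top z_1$, where
$$dz_t=G(z_t)\,dx_t,\qquad z_0=U\xi+v .$$

The equation is driven by the canonical geometric lift of $x$. Its solution is the limit of the solutions along piecewise linear interpolations.

Fix $s\ge6$ and $M\ge1$. The *general class* $\mathcal T_{\rm gen}$ consists of all $\theta$ with $|\Phi|,|U|,|v|,\|G\|_{C^s}\le M$. The *elliptic class* $\mathcal T_{\rm ell}$ additionally requires $\sum_{i=1}^dG_iG_i^\top\succeq M^{-1}I$ everywhere. Put
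$$\gamma=\frac1{2H}-1,\qquad \alpha=\begin{cases}s-\max\{\gamma,0\}&\text{for }\mathcal T_{\rm gen},\\ s-\gamma&\text{for }\mathcal T_{\rm ell}.\end{cases}$$
Below, $\mathcal T$ is either class and $\alpha$ is the corresponding exponent.

### 3.2 The learning problem

**Assumption 1.** The outcome is $y=f^\star(\xi,x)+\zeta$, where $f^\star=f_{\theta^\star}$ for some $\theta^\star\in\mathcal T$, and $\zeta$ is an independent standard normal variable.

**Assumption 2.** The grid $D=\{0=t_0<\dots<t_K=1\}$ is deterministic or random, and is independent of $(\xi,B,\zeta)$.

Write $B^D=(B_{t_j})_j$, $\Delta_j=t_j-t_{j-1}$ and
$$b_D=\mathbb E\sum_{j=1}^K\Delta_j^{4H}.$$
A predictor $\hat f$, possibly randomized, is trained on $n\ge3$ independent copies of $(\xi,D,B^D,y)$. It is then applied to a fresh $(\xi,D,B^D)$. Its total risk compares it with the oracle that knows both the dynamics and the whole path:
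$$\mathcal R(\hat f)=\mathbb E(y-\hat f)^2-\mathbb E\big(y-f^\star(\xi,x)\big)^2=\mathbb E\big(\hat f-f^\star(\xi,x)\big)^2 .$$

### 3.3 The estimator

**Neural vector fields.** We use one hidden layer of width $W$ with sine activation,
$$G_\psi(z)=\mathbf A_2\sin(\mathbf A_1z+\mathbf b).$$
The compact parameter set $\Theta_W$ is defined by three constraints: $|\Phi|,|U|,|v|\le M$; all entries of $\psi=(\mathbf A_1,\mathbf A_2,\mathbf b)$ lie in $[-W,W]$; and $\|G_\psi\|_{C^5}\le C_0M$. Here $C_0=C_0(p,d)$ is a large constant.

**Learning with time series.** For each series, in training and at prediction time, draw one path $x'$ from the conditional law of $x$ given $(D,B^D)$. Let $\operatorname{cl}$ denote clipping to $[-\log n,\log n]$. With $W=\lceil n^{p/(2\alpha+p)}\rceil$, define
$$\hat\theta\in\operatorname*{arg\,min}_{\theta\in\Theta_W}\sum_{i=1}^n\big(\operatorname{cl}y^i-\operatorname{cl}f_\theta(\xi^i,x'^{\,i})\big)^2,\qquad \hat f^D=\operatorname{cl}f_{\hat\theta}(\xi,x').$$

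## 4 The Minimax Rate

The following assumption is used only for lower bounds.

**Assumption 3.** We have $p,d\ge2$, and $M$ exceeds a constant $M_0(s,p,d)$. For $\mathcal T_{\rm ell}$, we have $d>p$. For $\mathcal T_{\rm gen}$ with $H>1/2$, we have $d_0\ge p$ and $\xi$ has a density.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold.*

*(i) For every $\varepsilon>0$, the NCDE estimator satisfies*
$$\sup_{\theta^\star\in\mathcal T}\mathcal R(\hat f^D)\le C_\varepsilon\Big(n^{-\frac{2\alpha}{2\alpha+p}+\varepsilon}+b_D\Big).$$

*(ii) Under Assumption 3, every predictor satisfies*
$$\sup_{\theta^\star\in\mathcal T}\mathcal R(\hat f)\ge c\Big(n^{-\frac{2\alpha}{2\alpha+p}}+b_D\Big).$$

*The positive constants depend neither on $n$ nor on the law of $D$. If entire paths are observed, both statements hold with $b_D=0$.*

For $H<1/2$, the rate is polynomially slower than $n^{-2s/(2s+p)}$, and ellipticity does not help. For $H>1/2$, the two classes separate and the elliptic rate is polynomially faster. The number of channels does not enter the exponent.

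Equidistant sampling gives $b_D=K^{1-4H}$, which yields the following comparison between sampled and continuous data.

**Corollary 4.2.** *Under Assumptions 1–3, with $K=\lceil n^a\rceil$ equal gaps, the minimax risk is*
$$n^{-\min\{2\alpha/(2\alpha+p),\ a(4H-1)\}+o(1)}.$$
*Sampled data achieve the exponent of continuous data if and only if $a\ge\frac{2\alpha}{(2\alpha+p)(4H-1)}$.*

**Remark 4.3.** Irregularity itself can be cheap. With $K-1$ independent uniform sampling times, $b_D\sim\Gamma(1+4H)K^{1-4H}$. Only a constant is lost, although the largest gap is of order $(\log K)/K$.

## 5 Sharp Bounds on the Two Biases

We write $\|\cdot\|_q$ for the norm of $L^q(\mathbb P)$.

**Theorem 5.1 (Approximation bias).** *For $W\ge2$ and $\varepsilon>0$,*
$$\sup_{\theta^\star\in\mathcal T}\ \inf_{\theta\in\Theta_W}\|f_\theta(\xi,x)-f^\star(\xi,x)\|_2\le C_\varepsilon W^{-\alpha/p+\varepsilon}.$$
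*Under Assumption 3, the left side is at least $c(W\log W)^{-\alpha/p}$.*

**Proposition 5.2 (Discretization bias).** *For every $\theta^\star\in\mathcal T$,*
$$\tfrac12\|f^\star(\xi,x)-f^\star(\xi,x')\|_2^2=\mathbb E\operatorname{Var}\big(f^\star(\xi,x)\mid\xi,D,B^D\big)\le Cb_D .$$
*Under Assumption 3, there is one $\theta^\star\in\mathcal T$ for which this quantity is at least $cb_D$ for every law of $D$.*

**Outline of the proof.** A perturbation of $G$ with wavelength $1/\lambda$ can have amplitude $\lambda^{-s}$. A moving latent state crosses one wavelength in time $\lambda^{-1/H}$, and each crossing changes the output by about $\lambda^{-s-1}$. If the $\lambda^{1/H}$ contributions add like independent variables, their total is $\lambda^{-s+\gamma}$. A degenerate system can also stay in place, which gives $\lambda^{-s}$. This explains both values of $\alpha$.

The main difficulty is to establish this cancellation without independent increments or ellipticity. For $H\le1/2$, we expand the effect of the perturbation once forward and once backward in time. Each expansion is a martingale plus a compensator, and reversibility makes the two compensators cancel up to a bounded error. A related decomposition handles $H>1/2$, where ellipticity gives a further gain through Gaussian smoothing. For the lower bound, we construct $\exp(c\lambda^p)$ CDEs whose outputs are at mutual distances of order $\lambda^{-\alpha}$.

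## 6 Conclusion

For fractional inputs, we have found the optimal exponents of estimation, approximation and sampling, and one NCDE estimator attains all three. The roughness of the data changes the smoothness that the learner effectively faces.

The estimator uses $H$, $s$ and $M$, and we do not analyze optimization or solver error. We also leave open the removal of the factor $n^\varepsilon$, the range $s<6$, and the exact exponent for $\mathcal T_{\rm gen}$ when $H>1/2$ and the initial state is deterministic.

---

Appendix A collects preliminaries. Appendix B proves the approximation upper bound, Appendix C proves Proposition 5.2, and Appendix D completes the proofs of Theorems 4.1 and 5.1.

## A Mathematical background

Constants $c,C$ may depend on $H,s,M$, the dimensions and any fixed auxiliary exponents. In lower bounds they may also depend on the law of $\xi$.

The letter $\Lambda$ denotes a nonnegative random variable whose moments of every order are bounded by such constants. It may change between lines and depend on the time interval under consideration. Products and averages of such variables have the same property. We write $[F]_{\beta,I}$ for the $\beta$-Hölder seminorm on $I$.

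### A.1 Flows

Let $\varphi_{u,t}=\varphi^G_{u,t}$ map the state at time $u$ to the state at time $t$, for either order of $u,t\in[0,1]$.

**Lemma A.1.** *There is a measurable functional $N=N(B)\ge1$, with all exponential moments finite, such that the following holds almost surely. For every $G$ with bounded $C^5$ norm, in any state dimension, the maps $\varphi_{u,t}$ are $C^2$ diffeomorphisms, and for all $u,t,z$,*
$$|\varphi_{u,t}(z)-z|\le CN,\qquad|\nabla\varphi_{u,t}(z)|+|\nabla^2\varphi_{u,t}(z)|\le e^{CN}.$$
*The constant depends on $G$ only through the dimension and the bound on $\|G\|_{C^5}$.*

*Proof.* For a suitable $\varrho\in(1/H,4)$, split $[0,1]$ greedily into $N$ intervals on which the lift of $B$ has $\varrho$-variation at most one. Then $\mathbb P(N>r)\le Ce^{-cr^a}$ for some $a>1$ (Cass et al., 2013; Friz and Riedel, 2013, Corollary 2 and Remark 2). On each interval, the displacement and the first two derivatives of the flow and its inverse are bounded by a constant (Friz and Victoir, 2010, Theorem 10.14 and Proposition 11.11). Compose these maps. ∎

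Suppose $G$ depends polynomially on bounded real parameters. Adjoin them as coordinates with zero dynamics, with a cutoff outside their range. Lemma A.1 then also bounds derivatives of total order at most two in the state and the parameters. In particular, simultaneously for all $G,G'$ in a fixed $C^5$ ball,
$$\sup_z|\varphi^G_{0,1}(z)-\varphi^{G'}_{0,1}(z)|\le\Lambda\|G-G'\|_{C^5}.\tag{1}$$

For $h\le1$, the path
$$B^{u,\pm}_r=h^{-H}(B_{u\pm hr}-B_u),\qquad r\in[0,1],$$
is an fBM. The map $\varphi_{u,u\pm h}$ is the time-one flow of $h^H(\pm h^{1-H}G_0,G_1,\dots,G_d)$ driven by $(r,B_r^{u,\pm})$. Treating the prefactor $h^H$ as a parameter gives
$$\sup_z\big(|\varphi_{u,t}(z)-z|+|\nabla\varphi_{u,t}(z)-I|\big)\le\Lambda|t-u|^H .$$
Let $F_t$ be $\varphi_{0,t}(z)$, $\nabla\varphi_{0,t}(z)$ or $\nabla\varphi_{0,t}(z)^{-1}$. Kolmogorov's criterion gives
$$\big\|[F]_{\beta,I}\big\|_q\le C|I|^{H-\beta}\qquad(\beta<H,\ q<\infty).\tag{2}$$

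### A.2 Gaussian facts

We regard $B$ as indexed by $\mathbb R$. The following facts come from its spectral and moving-average representations.

First, for $u<t$,
$$\operatorname{Var}(B^1_t\mid B_r,\ r\le u)\ge c(t-u)^{2H}.\tag{3}$$

Second, the Wiener integral $\int F\,dB^1$ has variance $c\|F\|^2_{\dot H^{1/2-H}}$. The Cameron–Martin space $\mathcal H$ contains $C_c^\infty(0,\infty)$, and its norm is a multiple of the $\dot H^{H+1/2}$ seminorm. For $0<\sigma<1$,
$$\|F\|^2_{\dot H^\sigma}=c\iint\frac{|F_t-F_r|^2}{|t-r|^{1+2\sigma}}\,dt\,dr.\tag{4}$$
Thus $\|\mathsf h\|_{\mathcal H}^2$ is a multiple of this double integral for $\mathsf h$ when $H<1/2$, and of the double integral for $\mathsf h'$ when $H>1/2$. For $H=1/2$ it is $\int|\mathsf h'|^2$. We write $\mathcal E_I(\mathsf h)$ for the same integral with its variables restricted to $I$.

### A.3 Time reversal

**Lemma A.2.** *One can construct $B$ together with an increasing filtration $\mathcal F_t^+$ and a decreasing filtration $\mathcal F_t^-$. Increments before $t$ are $\mathcal F_t^+$-measurable, increments after $t$ are $\mathcal F_t^-$-measurable, and the following hold.*

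*(a) If $H\le1/2$, the conditional law of $B^{u,+}$ given $\mathcal F_u^+$ almost surely equals that of $B^{u,-}$ given $\mathcal F_u^-$.*

*(b) If $H>1/2$, then $B=\mathsf S+\mathsf W^++\mathsf W^-$, where $\mathsf S$ is the integral of a stationary Gaussian process. The processes $\mathsf W_t^+$ and $\mathsf W^-_{1-t}-\mathsf W^-_1$ are multiples of Brownian motions for $\mathcal F_t^+$ and $\mathcal F^-_{1-t}$, respectively.*

*Proof.* For $H=1/2$, use the filtrations generated by increments. Otherwise construct each component independently as follows. Given a measure $\mu$ on $(0,\infty)$, let $X_t(f)$, $f\in L^2(\mu)$, be centered Gaussian with
$$\mathbb E X_t(f)X_u(\tilde f)=\int e^{-\kappa|t-u|}f\tilde f\,\mu(d\kappa).$$
Put $\mathcal F_t^+=\sigma(X_u,u\le t)$ and $\mathcal F_t^-=\sigma(X_u,u\ge t)$. The covariance formula gives, for $r\ge0$,
$$\mathbb E[X_{u\pm r}(f)\mid\mathcal F_u^\pm]=X_u(e^{-\kappa r}f).\tag{5}$$
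The conditional covariances are also the same for both signs, by reflection about $u$.

For $H<1/2$, take $\mu(d\kappa)=c\kappa^{-1-2H}d\kappa$, normalized so that $2\int(1-e^{-\kappa t})\,d\mu=t^{2H}$. The $L^2$ limit of $X_t(1_{\kappa>\eta})-X_0(1_{\kappa>\eta})$ as $\eta\downarrow0$ is an fBM. Equality of conditional means and covariances proves (a).

For $H>1/2$, take $\mu(d\kappa)=c\kappa^{1-2H}d\kappa$, normalized so that $\int e^{-\kappa t}d\mu=H(2H-1)t^{2H-2}$. Then $B_t=\lim_{R\to\infty}\int_0^tX_u(1_{\kappa\le R})\,du$ is an fBM. With $f_R=\kappa^{-1}1_{1<\kappa\le R}$, set
$$\mathsf S_t=\int_0^tX_u(1_{\kappa\le1})\,du,\qquad 2\mathsf W_t^\pm=\lim_{R\to\infty}\Big[\int_0^tX_u(\kappa f_R)\,du\pm\big(X_t(f_R)-X_0(f_R)\big)\Big].$$
By (5), the increment of the bracket over $[u,t]$ is independent of $\mathcal F_u^+$ for the sign $+$, and of $\mathcal F_t^-$ for the sign $-$. Its variance is $2(t-u)\int\kappa f_R^2\,d\mu$. Since $\int_1^\infty\kappa^{-2H}d\kappa<\infty$, the limits exist and (b) follows. ∎

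## B Proof of the approximation bound

### B.1 Sensitivity to the vector field

Throughout this appendix $G$ lies in a fixed $C^5$ ball and $\lambda\ge1$. For a perturbation $g$, put
$$\|g\|_{[\lambda]}=\max_{0\le k\le5}\lambda^{-k}\|\nabla^kg\|_\infty .$$
Define the pullback of a field $X$ and the sensitivity in direction $g$ by
$$T_{u,t}X(z)=\nabla\varphi_{u,t}(z)^{-1}X(\varphi_{u,t}(z)),\qquad A_{u,t}(z)=\nabla\varphi_{u,t}(z)^{-1}\,\partial_\delta\varphi_{u,t}^{G+\delta g}(z)\big|_{\delta=0}.$$
The chain rule gives, for times in any order,
$$T_{u,r}T_{r,t}=T_{u,t},\qquad A_{u,t}=A_{u,r}+T_{u,r}A_{r,t},\qquad A_{u,t}=-T_{u,t}A_{t,u}.\tag{6}$$
Variation of constants gives $A_{0,1}=\int_0^1T_{0,t}g\,dx_t$.

Suppose that $\|g\|_{[\lambda]}\le C$ and $h\le\lambda^{-1/H}$. Rescaling space about $z$ gives
$$\varphi^{G+\delta g}_{u,u\pm h}(z+h^Hw)=z+h^H\Psi_z\big(w,\delta,\pm h^{1-H};B^{u,\pm}\big).\tag{7}$$
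Here $\Psi_z(\cdot,\delta,\eta;b)$ is the time-one flow of $(\eta V_0,V_1,\dots,V_d)$ driven by $(r,b_r)$, with $V(w)=(G+\delta g)(z+h^Hw)$. These fields are bounded in $C^5$ because $\lambda h^H\le1$. Hence, for $|\delta|,|\eta|\le1$, the first two derivatives of $\Psi_z$ in $(w,\delta,\eta)$ and the matrix $(\nabla_w\Psi_z)^{-1}$ are bounded by $e^{CN(b)}$, uniformly in $z$.

For a random field $X$, define
$$\langle X\rangle_q=\sup_{a\in\mathbb R^p}\Big(\int_{|z-a|\le1}\mathbb E|X(z)|^q\,dz\Big)^{1/q}.$$
Whatever the dependence between $X$ and $B$,
$$\langle T_{0,1}X\rangle_q\le C\sup_w\|X(w)\|_{2q}.\tag{8}$$
Indeed, the substitution $w=\varphi_{0,1}(z)$ and Lemma A.1 give
$$\int_{|z-a|\le1}|T_{0,1}X(z)|^qdz\le\Lambda\int_{|w-a|\le\Lambda}|X(w)|^qdw .$$
Take expectations and apply Cauchy–Schwarz. The function $w\mapsto\|\Lambda1_{\Lambda\ge|w-a|}\|_2$ has bounded integral, which proves (8).

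### B.2 General vector fields

**Proposition B.1.** *If $\|g\|_{[\lambda]}\le1$, then $\langle A_{0,1}\rangle_q\le C\lambda^{\max\{\gamma,0\}}$ for every $2\le q<\infty$.*

*Proof for $H\le1/2$.* Let $J=\lceil\lambda^{1/H}\rceil$, $h=1/J$ and $u_i=ih$. By (7),
$$a_i^\pm(z):=A_{u_i,u_{i\pm1}}(z)=h^Ha\big(z,\pm h^{1-H};B^{u_i,\pm}\big),$$
where $a(z,\eta;b)$ is $(\nabla_w\Psi_z)^{-1}\partial_\delta\Psi_z$ at $w=0$, $\delta=0$. We have $|a|+|\partial_\eta a|\le e^{CN(b)}$.

Let $\pi_i$ be the common conditional law in Lemma A.2(a) at time $u_i$, and put
$$c_i^\pm(z)=h^H\int a(z,\pm h^{1-H};b)\,\pi_i(db)=\mathbb E[a_i^\pm(z)\mid\mathcal F^\pm_{u_i}].$$
By Jensen's inequality, $\int e^{CN}d\pi_i$ has bounded moments. Since both signs use the same measure,
$$\sup_z\big(|a_i^\pm|+|c_i^\pm|\big)\le\Lambda h^H,\qquad\sup_z|c_i^+-c_i^-|\le\Lambda h.\tag{9}$$

By (6), there are two expansions,
$$A_{0,1}=\sum_{i=0}^{J-1}T_{0,u_i}a_i^+=-\sum_{i=1}^JT_{0,u_i}a_i^- .$$
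Adding them gives
$$2A_{0,1}=Z^+-T_{0,1}Z^-+\sum_{i=1}^{J-1}T_{0,u_i}(c_i^+-c_i^-)+c_0^+-T_{0,1}c_J^-,$$
where
$$Z^+=\sum_{i=0}^{J-1}T_{0,u_i}(a_i^+-c_i^+),\qquad Z^-=\sum_{i=1}^JT_{1,u_i}(a_i^--c_i^-).$$
The terms not involving $Z^\pm$ total at most $\Lambda$, by (9).

The map $\varphi_{0,u_i}$ is $\mathcal F^+_{u_i}$-measurable and $\varphi_{1,u_i}$ is $\mathcal F^-_{u_i}$-measurable. So, for deterministic $z$, $Z^+(z)$ is a sum of forward martingale differences and $Z^-(z)$ is a sum of backward ones. Burkholder's inequality and (9) give
$$\sup_z\|Z^\pm(z)\|_{2q}\le C\sqrt J\,h^H\le C\lambda^\gamma .$$
Applying (8) to $Z^-$ finishes this case.

*Proof for $H>1/2$.* Insert Lemma A.2(b) in the Young integral $\int T_{0,t}g\,dx_t$. The integrals against $dt$ and $d\mathsf S$ are bounded by $\Lambda\|g\|_\infty$.

The integrand is adapted and Hölder of order greater than $1/2$. Its Young integral against $\mathsf W^+$ is therefore an Itô integral, with $L^q$ norm at most $C\|g\|_\infty$.

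The remaining term is $T_{0,1}Z$, where $Z=\sum_{i\ge1}\int_0^1T_{1,t}g_i\,d\mathsf W_t^{-,i}$. At a deterministic point, $Z$ is a backward Itô integral and obeys the same bound in $L^{2q}$. Apply (8). ∎

### B.3 Elliptic vector fields

**Proposition B.2.** *Let $H>1/2$ and $\sum_{i\ge1}G_iG_i^\top\succeq(2M)^{-1}I$. Suppose that $\|g\|_\infty\le1$ and that $g$ has Fourier support in $\{\lambda\le|\cdot|\le4\lambda\}$. Then, for $2\le q<\infty$ and $\varepsilon>0$,*
$$\sup_z\|A_{0,1}(z)\|_q\le C\lambda^{\gamma+\varepsilon}.$$

*Proof.* Bernstein's inequality gives $\|g\|_{[\lambda]}\le C$. Fix $\beta\in(1/2,H)$ and a small $\eta>0$. Put
$$J=\lceil\lambda^{1/H-\eta}\rceil,\qquad h=1/J,\qquad u_i=ih,\qquad L=\lambda h^\beta\ge c.$$
Write $z_t=\varphi_{0,t}(z)$ and $Y_t=\nabla\varphi_{0,t}(z)^{-1}$. Then $A_{0,1}(z)=\sum_{i=0}^{J-1}a_i$, where $a_i=\int_{u_i}^{u_{i+1}}Y_tg(z_t)\,dx_t$.

*Freezing.* For $i\ge1$, put $u=u_{i-1}$, $I=[u,u_{i+1}]$ and $\bar z_t=z_u+G(z_u)(x_t-x_u)$. Use the submultiplicative norm $|F|_*=\sup_I|F|+h^\beta[F]_{\beta,I}$. Young's inequality bounds integrals of $F$ against $x$ within $I$ by $\Lambda h^\beta|F|_*$. Together with (2), it gives
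$$|Y-Y_u|_*\le\Lambda h^\beta,\qquad|z-\bar z|_*\le\Lambda h^{2\beta},$$
and hence
$$|g(z)|_*+|g(\bar z)|_*\le\Lambda L,\qquad|g(z)-g(\bar z)|_*\le\Lambda L^2h^\beta .$$

Let $\bar a_i$ be the left Riemann sum for $Y_u\int_{u_i}^{u_{i+1}}g(\bar z_t)\,dx_t$ with $k=\lceil\lambda^{1/(2\beta-1)}\rceil$ equal steps. Its Riemann error is at most $\Lambda\lambda h^{2\beta}k^{1-2\beta}\le\Lambda h^{2\beta}$. Thus
$$|a_i-\bar a_i|\le\Lambda L^2h^{2\beta},\qquad|\bar a_i|\le\Lambda L^2h^\beta .$$
Young's inequality also gives $|a_0|\le\Lambda Lh^\beta$.

*Conditional means.* Let $\mathbb E_u$ denote conditioning on $(B_r)_{r\le u}$. By (3) and ellipticity, for $t\ge u_i$ the vector $\bar z_t$ is conditionally Gaussian with covariance at least $ch^{2H}I$. Gaussian smoothing with covariance $\sigma^2I$ multiplies the supremum norm of a function with the given Fourier support by at most $Ce^{-c\lambda^2\sigma^2}$ (Bahouri et al., 2011, Lemma 2.4). Therefore
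$$|\mathbb E_ug(\bar z_t)|+\lambda^{-1}|\mathbb E_u\nabla g(\bar z_t)|\le Ce^{-c\lambda^{2\eta H}}.$$
By Gaussian integration by parts, $\mathbb E_u[g(\bar z_t)(x_{t'}-x_t)]$ equals $\mathbb E_ug(\bar z_t)\,\mathbb E_u(x_{t'}-x_t)$ plus a bounded linear function of $\mathbb E_u\nabla g(\bar z_t)$. It follows that
$$\|\mathbb E_u\bar a_i\|_q\le C\lambda k\,e^{-c\lambda^{2\eta H}},$$
which decays faster than any power of $\lambda$.

*Summation.* The variables $\bar a_i-\mathbb E_{u_{i-1}}\bar a_i$ are martingale differences along even indices, and also along odd indices. Burkholder's inequality gives
$$\|A_{0,1}(z)\|_q\le CL^2\big(h^{\beta-1/2}+h^{2\beta-1}\big)+C\lambda^{-1}\le C\lambda^{2-(3\beta-1/2)(1/H-\eta)}+C\lambda^{-1}.$$
The first exponent tends to $\gamma>-1$ as $\beta\uparrow H$ and $\eta\downarrow0$. ∎

### B.4 Proof of the upper bound in Theorem 5.1

Let $S_\lambda$ be the dilation of a fixed smooth radial Fourier multiplier, equal to one on $\{|\cdot|\le\lambda\}$ and zero outside $\{|\cdot|\le2\lambda\}$. It is uniformly bounded on $C^5$, and $\|G-S_\lambda G\|_{[\lambda]}\le C\lambda^{-s}\|G\|_{C^s}$.

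**Removing high frequencies.** For the vector field $G$ of any $\theta^\star\in\mathcal T$, we claim that
$$\sup_z\|\varphi_{0,1}^G(z)-\varphi_{0,1}^{S_\lambda G}(z)\|_2\le C\lambda^{-\alpha+\varepsilon}.\tag{10}$$

Call the difference $E(z)$, and first suppose that $\alpha=s-\max\{\gamma,0\}$. Integrate the sensitivity along the segment from $S_\lambda G$ to $G$. Proposition B.1 and Hölder's inequality give $\langle E\rangle_q\le C\lambda^{-\alpha}$ for every $q$. The field $E$ is $\Lambda$-Lipschitz, so averaging over the ball of radius $r=\lambda^{-\alpha}$ about $z$ gives
$$\|E(z)\|_q\le Cr+Cr^{-p/q}\langle E\rangle_q\le C\lambda^{-\alpha(1-p/q)}.$$
Take $q$ large.

The remaining case is elliptic with $H>1/2$. For large $\lambda$, all segments between $S_{2^j\lambda}G$ and $S_{2^{j+1}\lambda}G$, $j\ge0$, satisfy the ellipticity condition of Proposition B.2. The corresponding solutions differ by at most $C(2^j\lambda)^{-s+\gamma+\varepsilon}$ in $L^2$. Sum over $j$, using (1) to identify the limit. This proves (10).

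**Building the network.** We may assume that $W$ is large. Put
$$R=\log W,\qquad\lambda'=cW^{1/p}/R,\qquad\lambda=(\lambda')^{1-\varepsilon}.$$
Multiply $S_\lambda G$ by a smooth cutoff equal to one on $[-R,R]^p$ and supported in $(-2R,2R)^p$. Let $P$ be the $4R$-periodic extension. Then $\|P\|_{C^5}\le CM$ and $\|P\|_{C^k}\le C_k\lambda^k$ for every $k$.

From $|z_0|\le2M$, the solutions for $P$ and $S_\lambda G$ agree unless $2M+CN\ge R$. By Lemma A.1, their $L^2$ distance decays faster than any power of $W$. The same is true for $P$ and $S_{\lambda'}P$, by (1) and
$$\|P-S_{\lambda'}P\|_{C^5}\le C_k(\lambda')^{5-\varepsilon k}.$$

Finally, $S_{\lambda'}P$ is a trigonometric polynomial with at most $C(R\lambda')^p\le W/2$ frequencies, for small $c$. Its frequencies are at most $2\lambda'$, its coefficients are bounded, and its $C^5$ norm is at most $C_0M$. It is therefore an admissible $G_\psi$. Keep the true $\Phi,U,v$, apply (10) and rename $\varepsilon$. ∎

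## C Proof of Proposition 5.2

Condition on $\xi$ and $D$, and write $I_j=[t_{j-1},t_j]$. The equality in the proposition holds because $x$ and $x'$ are conditionally independent copies given the observations.

**Upper bound.** The variable $f^\star$ is Malliavin differentiable (Friz and Victoir, 2010, Chapters 11 and 20; integrability follows from Lemma A.1). Its derivative in direction $\mathsf h\in\mathcal H$ is the Young integral $\int_0^1F\,d\mathsf h$, where
$$F_t=\Phi^\top\nabla\varphi_{0,1}(z_0)\,T_{0,t}(G_1,\dots,G_d)(z_0).$$
Given $B^D$, the path is Gaussian with Cameron–Martin space $\mathcal H_D=\{\mathsf h\in\mathcal H:\mathsf h|_D=0\}$. The Gaussian Poincaré inequality gives
$$\mathbb E\operatorname{Var}(f^\star\mid B^D)\le\mathbb E\sup_{\mathsf h\in\mathcal H_D,\ \|\mathsf h\|_{\mathcal H}\le1}\Big|\int_0^1F\,d\mathsf h\Big|^2 .$$

Choose $\beta$ with $\max\{0,1/2-H\}<\beta<H$. If $\mathsf h$ vanishes at both ends of $I$, then
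$$\Big|\int_IF\,d\mathsf h\Big|\le C|I|^{H+\beta}[F]_{\beta,I}\,\mathcal E_I(\mathsf h)^{1/2}.\tag{11}$$
By scaling, it suffices to check this on $[0,1]$, where we may subtract $F_0$ from $F$. For $H\ge1/2$, the derivative $\mathsf h'$ has mean zero, so $\int_0^1|\mathsf h'|^2\le C\mathcal E_{[0,1]}(\mathsf h)$. For $H<1/2$, the Besov–variation embedding bounds the $(H+1/2)^{-1}$-variation of $\mathsf h$ by $C\mathcal E_{[0,1]}(\mathsf h)^{1/2}$ (Friz and Victoir, 2010, Appendix A), and Young's inequality applies.

Since $\sum_j\mathcal E_{I_j}(\mathsf h)\le C\|\mathsf h\|_{\mathcal H}^2$, Cauchy–Schwarz, (11) and (2) give
$$\mathbb E\operatorname{Var}(f^\star\mid B^D)\le C\sum_j\Delta_j^{2H+2\beta}\,\mathbb E[F]^2_{\beta,I_j}\le C\sum_j\Delta_j^{4H}.$$

**Lower bound.** Let $e_k$ be the standard basis vectors. Take $z_0=0$, $\Phi=e_p$, $G_1=e_1$ and $G_d(z)=\sin(z^1)e_p$. For the elliptic class, also take $G_k=e_k$ for $2\le k\le p$. All other columns vanish. Up to the observed term $B_1^p$ in the elliptic case,
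$$f^\star=\int_0^1\sin(B_t^1)\,dB_t^d .$$

We use the following observation here and in Appendix D. If an integrand is a smooth function of a solution that does not involve $B^d$, its rough integral against $B^d$ equals the conditional Wiener integral. Indeed, a Cameron–Martin shift of $B^d$ changes both by the same Young integral. Their difference is therefore conditionally constant, and it vanishes because both are odd in $B^d$.

Fix a nonzero $\chi\in C_c^\infty(0,1)$ and put
$$\mathsf h_j(t)=\Delta_j^H\chi'\Big(\frac{t-t_{j-1}}{\Delta_j}\Big),\qquad\tilde{\mathsf h}_j(t)=\Delta_j^H\chi\Big(\frac{t-t_{j-1}}{\Delta_j}\Big).$$
Let $X_j$ and $\tilde X_j$ be their Paley–Wiener integrals in channels $1$ and $d$. Thus $\mathbb EX_jB_t^1=\mathsf h_j(t)$ and $\mathbb E\tilde X_jB_t^d=\tilde{\mathsf h}_j(t)$. These variables are jointly independent of $B^D$. Gaussian integration by parts gives
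$$\mathbb E[f^\star X_j\tilde X_j]=\int e^{-t^{2H}/2}\,\mathsf h_j\,d\tilde{\mathsf h}_j\ge c\Delta_j^{2H}.$$

The covariance matrices of $(X_j)$ and $(\tilde X_j)$ have bounded operator norms. To see this, note that the norms of the bumps are constant by scaling. At any pair $(t,r)$ in (4), at most two bumps contribute. Hence $\|\sum a_j\mathsf h_j\|_{\mathcal H}^2\le C\sum a_j^2$, and likewise for $\tilde{\mathsf h}_j$. For $H=1/2$ the bumps are orthogonal.

The covariance of $(X_j\tilde X_j)_j$ is the entrywise product of these two matrices, so it too has bounded norm. Thus $Z=\sum_j\Delta_j^{2H}X_j\tilde X_j$ is centered, is independent of $B^D$, and satisfies
$$\mathbb EZ^2\le C\sum_j\Delta_j^{4H},\qquad\mathbb E[f^\star Z]\ge c\sum_j\Delta_j^{4H}.$$
Apply Cauchy–Schwarz to $(f^\star-\mathbb E[f^\star\mid B^D])Z$ and average over $D$. ∎

## D Proof of the minimax theorem

### D.1 Upper bound

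All trajectories with parameters in $\Theta_W$ stay in the ball of radius $2M+CN$. Cutting the fields off outside this ball and applying (1) pathwise gives
$$|f_\theta-f_{\theta'}|\le\Lambda W^C|\theta-\theta'|\qquad\text{for all }\theta,\theta'\in\Theta_W.\tag{12}$$
The pair $(\xi,x')$ has the law of $(\xi,x)$. So there is a deterministic net of log-cardinality at most $CW\log n$ that approximates every $f_\theta(\xi,x')$ within $\Lambda/n$.

Put $\tau=\log n$, $m=\mathbb E[\operatorname{cl}y\mid\xi,x']$ and
$$\ell_\theta=\big(\operatorname{cl}y-\operatorname{cl}f_\theta(\xi,x')\big)^2-(\operatorname{cl}y-m)^2 .$$
Then $|\ell_\theta|\le4\tau^2$, $\mathbb E\ell_\theta=\|\operatorname{cl}f_\theta-m\|_2^2$ and $\mathbb E\ell_\theta^2\le16\tau^2\mathbb E\ell_\theta$. Writing $\mathbb E_n$ for the sample mean, Bernstein's inequality gives
$$\mathbb P(\mathbb E\ell_\theta-2\mathbb E_n\ell_\theta>t)\le e^{-cnt/\tau^2}.$$
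Take a union bound over the net, integrate in $t$, and use the minimality of $\hat\theta$. Since $|m|\le\tau$, we obtain
$$\mathbb E(\hat f^D-m)^2\le2\inf_{\theta\in\Theta_W}\|f_\theta(\xi,x')-m\|_2^2+C\frac{W\log^3n}{n}.$$

Lemma A.1 gives $\|y-\operatorname{cl}y\|_2\le C/n$. Conditional expectation is an orthogonal projection, so Proposition 5.2 yields
$$\|m-f^\star(\xi,x)\|_2\le\|f^\star(\xi,x')-f^\star(\xi,x)\|_2+C/n\le C\big(\sqrt{b_D}+1/n\big).$$
The triangle inequality and the upper bound in Theorem 5.1 now give
$$\mathcal R(\hat f^D)\le C\Big(\frac{W\log^3n}{n}+W^{-2\alpha/p+2\varepsilon}+b_D\Big).$$
The choice of $W$ proves Theorem 4.1(i). For fully observed paths, take $x'=x$. ∎

### D.2 A second-order estimate

**Lemma D.1.** *If $\|G\|_{C^5}+\|g\|_{[\lambda]}\le C$ and $|\delta|\le\lambda^{-5}$, then*
$$\sup_z|\partial_\delta^2\varphi_{0,1}^{G+\delta g}(z)|\le\Lambda\lambda^{2/H-1}.$$

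*Proof.* The fields $G+\delta g$ are bounded in $C^5$. Let $J=\lceil\lambda^{1/H}\rceil$ and $h=1/J$, and abbreviate $\phi_{ik}=\varphi^{G+\delta g}_{ih,kh}$ and $\phi_j=\phi_{j-1,j}$. By (7), uniformly in space,
$$|\partial_\delta\phi_j|+|\partial^2_\delta\phi_j|\le\Lambda h^H,\qquad|\nabla\partial_\delta\phi_j|\le\Lambda .$$
The chain rule gives
$$\partial_\delta\phi_{ik}=\sum_{i<j\le k}(\nabla\phi_{jk}\circ\phi_{ij})\,\big((\partial_\delta\phi_j)\circ\phi_{i,j-1}\big).$$
Hence $|\partial_\delta\phi_{ik}|\le\Lambda Jh^H$. Differentiating the identity in space and using Lemma A.1 gives $|\nabla\partial_\delta\phi_{ik}|\le\Lambda J$. Now differentiate it in $\delta$. Each summand is bounded by
$$\Lambda(J+Jh^H)h^H+\Lambda(h^H+Jh^H)\le\Lambda Jh^H .$$
The sum is at most $\Lambda J^2h^H\le\Lambda\lambda^{2/H-1}$. ∎

### D.3 A packing of the model

**Proposition D.2.** *Under Assumption 3, for all large $\lambda$ in an arithmetic progression, $\mathcal T$ contains at least $\exp(c\lambda^p)$ parameters whose outputs have pairwise $L^2$ distances between $c\lambda^{-\alpha}$ and $C\lambda^{-\alpha}$.*

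*Proof.* **Base systems.** Take $\Phi=e_p$ and one of the following systems.

- **(E)** For $\mathcal T_{\rm ell}$: $z_0=0$ and $dz^k=dB^k$ for $1\le k\le p$.
- **(D)** For $\mathcal T_{\rm gen}$ with $H\le1/2$: $z_0=0$, $dz^1=dB^1$, and $dz^k=\sin(kz^1)\,dt$ for $2\le k\le p$.
- **(S)** For $\mathcal T_{\rm gen}$ with $H>1/2$: $z_0=(\xi^1,\dots,\xi^p)$ and $dz=0$.

Call the field $G^\circ$ and the solution $z^\circ$. In each case $G^\circ$ does not depend on $z^p$, and $z^\circ$ is independent of $B^d$.

For $t>0$, the vector $z_t^\circ$ has a density. This is immediate in (E) and (S). In (D), the Malliavin derivative of $a^\top z_t^\circ$ in direction $\mathsf h$ is
$$a_1\mathsf h_t+\int_0^t\sum_{k\ge2}ka_k\cos(kB_r^1)\,\mathsf h_r\,dr .$$
Suppose it vanishes for every $\mathsf h$. Taking $\mathsf h$ supported in $(0,t)$ shows that the trigonometric polynomial vanishes on the range of $B^1$, which is a nontrivial interval. Thus $a_k=0$ for $k\ge2$, and then $a_1=0$. The Malliavin matrix is almost surely invertible, so the Bouleau–Hirsch criterion gives a density (Nualart, 2006, Section 2.1).

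**Perturbations.** Fix a nonzero $\chi=\partial_1\chi_0$ with $\chi_0\in C_c^\infty((0,1)^p)$. Let $\rho$ be the density of $\int_0^{1/2}\mathbb P(z_t^\circ\in\cdot)\,dt$. By the Lebesgue density theorem, there are $c_0>0$ and a cube $Q$ such that
$$|Q\cap\{\rho<c_0\}|\le\frac{\int\chi^2}{16\|\chi\|_\infty^2}\,|Q|.$$
Divide $Q$ into cubes of side $1/\lambda$ with lower corners $w_k$. For a binary vector $\omega$, put
$$g_\omega(z)=\sum_k\omega_k\chi\big(\lambda(z-w_k)\big).$$
The Varshamov–Gilbert bound gives $\exp(c\lambda^p)$ vectors that pairwise differ in at least one eighth of their entries (Tsybakov, 2009, Lemma 2.9). Define $G^\omega$ by adding $\lambda^{-s}g_\omega e_p$ to column $d$ of $G^\circ$. The resulting parameters lie in $\mathcal T$ when $M\ge M_0$.

The Jacobian of the base flow fixes $e_p$. Taylor's formula and Lemma D.1 therefore give
$$f_\omega=f^\circ+\lambda^{-s}\int_0^1g_\omega(z_t^\circ)\,dB_t^d+R_\omega,\qquad\|R_\omega\|_2\le C\lambda^{-2s+2/H-1}.$$
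Since $s\ge6>3/(2H)$, the remainder is $o(\lambda^{-s+\gamma})$, hence $o(\lambda^{-\alpha})$.

Fix distinct $\omega,\omega'$ in the family. Put $g=g_\omega-g_{\omega'}$ and $F_t=g(z_t^\circ)1_{[0,1]}(t)$. It remains to prove that
$$\mathbb E\Big(\int F\,dB^d\Big)^2=c\,\mathbb E\|F\|^2_{\dot H^{1/2-H}}\asymp\lambda^{2(s-\alpha)}.\tag{13}$$

**Distances.** We have $|F|\le C$, and the choice of $Q$ gives
$$\int_0^{1/2}\mathbb EF_t^2\,dt=\int g^2\rho\ge\frac{c_0|Q|}{16}\int\chi^2 .\tag{14}$$
This proves (13) in case (S), where the integral is $g(z_0)B_1^d$. It also proves (13) when $H=1/2$.

In cases (E) and (D), for distinct $r,t\in[0,1]$,
$$\mathbb E|F_t-F_r|^2\le C\min\{1,\lambda^2|t-r|^{2H}\},\tag{15}$$
$$|\mathbb EF_tF_r|\le\frac{C}{\lambda|t-r|^H}+C\lambda|t-r|\,1_{\rm(D)}.\tag{16}$$
The first bound follows from $\|\nabla g\|_\infty\le C\lambda$. For the second, let $r<t$ and condition on the past at time $r$. In (D), freeze coordinates $2,\dots,p$ at time $r$, at cost $C\lambda|t-r|$. The first coordinate is then conditionally Gaussian and independent of the others, with variance bounded below by (3). Since $g$ is $\lambda^{-1}\partial_1$ of a bounded function, one integration by parts proves (16).

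Put $h=\lambda^{-1/H}$, so that $h^{2H-1}=\lambda^{2\gamma}$.

*Case $H<1/2$.* By (4) and (15),
$$\mathbb E\|F\|^2_{\dot H^{1/2-H}}\le C+C\int_0^1\min\{1,\lambda^2t^{2H}\}\,t^{2H-2}dt\le Ch^{2H-1}.$$
The first constant accounts for pairs with one point outside $[0,1]$. The integral converges at zero because $H>1/4$.

For the reverse bound, restrict (4) to $r\in[0,1/2]$ and $t-r\in[Lh,2Lh]$, where $L$ is a large constant. There (16) gives
$$\mathbb E|F_t-F_r|^2\ge\mathbb EF_r^2-CL^{-H}-CL\lambda h .$$
Since $\lambda h\to0$, (14) gives a contribution of at least $ch^{2H-1}$.

*Case $H>1/2$.* Only (E) remains. By (16),
$$\mathbb E\|F\|^2_{\dot H^{1/2-H}}=c\iint\mathbb E[F_tF_r]\,|t-r|^{2H-2}dt\,dr\le C\int_0^1\min\{1,\lambda^{-1}t^{-H}\}\,t^{2H-2}dt\le Ch^{2H-1}.$$
By (4) and (15), we also have $\mathbb E\|F\|^2_{\dot H^{H-1/2}}\le Ch^{1-2H}$. Sobolev duality, Cauchy–Schwarz and (14) give
$$c\le\Big(\mathbb E\int F^2\Big)^2\le C\,\mathbb E\|F\|^2_{\dot H^{1/2-H}}\;\mathbb E\|F\|^2_{\dot H^{H-1/2}} .$$
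This is the required lower bound, and (13) is proved. ∎

### D.4 Lower bounds

**Proof of Theorem 4.1(ii).** Give the learner the entire paths. By Jensen's inequality, averaging over the test grid and any randomization cannot increase its risk. It then estimates $f^\star$ in the $L^2$ space of the law of $(\xi,x)$.

For two members of the packing, the Kullback–Leibler divergence between the laws of the training sample is
$$\tfrac n2\|f_\omega-f_{\omega'}\|_2^2\le Cn\lambda^{-2\alpha}.$$
Choose an admissible $\lambda$ between $C_1n^{1/(2\alpha+p)}$ and twice this value, with $C_1$ large. The divergence is then a small fraction of the log-cardinality $c\lambda^p$. By Fano's inequality, every test among these hypotheses has worst-case error probability bounded away from zero. The risk is therefore at least
$$c\lambda^{-2\alpha}\ge c'\,n^{-2\alpha/(2\alpha+p)}.$$

For sampled paths, the risk is also at least the expected conditional variance in Proposition 5.2, even if $\theta^\star$ is known. This gives $cb_D$. The larger of the two bounds is at least their average. ∎

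**Proof of the lower bound in Theorem 5.1.** By (12), the class $\{f_\theta:\theta\in\Theta_W\}$ has $L^2$ metric entropy at most $CW\log(W\lambda)$ at any fixed multiple of the resolution $\lambda^{-\alpha}$. Suppose it approximates every member of the packing within a quarter of the minimal separation. Then
$$c\lambda^p\le CW\log(W\lambda).$$
This fails when $\lambda^p$ is a sufficiently large constant multiple of $W\log W$. Hence the worst-case approximation error is at least $c(W\log W)^{-\alpha/p}$. ∎
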